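# Credal Networks under Sequential Maximum Entropy: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Lukasiewicz showed that the sequential maximum entropy model of a credal network is the Bayesian network obtained by maximizing entropy separately in each local set of distributions. We give a short, self-contained proof from one application of $\log t\le t-1$. The equality case of this inequality is the required product formula, so the existence, uniqueness, and form of each sequential maximizer are obtained together. The proof uses no I-maps, Lagrange multipliers, conditional entropies, or properties of conditional independence. It allows zero probabilities, and it requires of each local set only a unique member of greatest entropy. The same estimate also gives Lukasiewicz's results on credal trees under global maximum entropy.

## 1 INTRODUCTION

A Bayesian network [9] attaches a distribution to each variable and each instantiation of its parents. A credal network attaches a set of distributions instead, and so describes many joint distributions. One may try to choose among them by maximizing entropy subject to the local constraints, but the maximizer can violate the independencies of the graph.

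Building on a remark of Hunter [4], Lukasiewicz [7] therefore maximizes entropy one variable at a time, freezing the joint distribution of the earlier variables. His main theorem [7, Theorem 4.5] says that these large optimization problems reduce to small ones: it suffices to take the member of greatest entropy from each local set and to multiply. The proof is deferred to a technical report [8].

Related ways of combining entropy with a directed graph are studied by Schramm and Fronhöfer [11], Williamson [13], Sun et al. [12], and Janzing [5]. Richardson and Halpern [10, Theorem 4.1] characterize the distribution of a Bayesian network by an entropy score, using the chain rule and conditional mutual information. Lauritzen and Zwiernik [6, Theorem 3.2] use these tools for density operators.

Our proof compares each feasible distribution with the product formed from *its own* local conditional distributions. The expected logarithm of this product can be read off from the constraints. Both ingredients are old. Bounding entropy by an expected logarithm is Gibbs' inequality, a standard way to certify entropy maximizers [2, Chapters 2 and 12]. The observation that the expected logarithm of a network product depends only on local marginals appears in Chow and Liu [1] and Dalkey [3, Equation (6)]. What we contribute is the resulting derivation:

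- We prove the main theorem of [7] in full from one elementary lemma, which we also prove. The statements for Bayesian and interval Bayesian networks are special cases.
- We observe that the local sets need be neither convex nor finitely generated.
- We obtain the tree theorems of [7] from the same lemma.

Section 2 fixes notation. Section 3 contains the proof and compares it with other arguments. Section 4 treats trees, Section 5 gives two examples, and Section 6 concludes.

## 2 TECHNICAL PRELIMINARIES

We recall the setting of [7] in lighter notation.

### 2.1 CREDAL NETWORKS

Let $D$ be a directed acyclic graph on variables $X_1,\dots,X_n$ with finite nonempty domains, numbered so that parents precede children. Let $\Omega_i$ be the set of instantiations of $X_1,\dots,X_i$, where $\Omega_0=\{\top\}$ contains only the empty instantiation. We write members of $\Omega_i$ as pairs $(\omega,x)$, with $\omega\in\Omega_{i-1}$ and $x$ a value of $X_i$.

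Let $C_i$ be the set of instantiations of the parents of $X_i$, and let $c_i(\omega)\in C_i$ be the restriction of $\omega$ to these parents. A distribution and its marginals share one letter, as in $P(\omega)$, $P(c)$, and $P(c,x)$.

A *credal network* $(D,KB)$ specifies, for each $i$ and each $c\in C_i$, a nonempty finitely generated convex set $K_{i,c}$ of distributions of $X_i$. It is a *Bayesian network* if these sets are singletons, and an *interval Bayesian network* if they are given by bounds on the individual probabilities.

A *table* for $X_i$ is a family $r=(r_c)_{c\in C_i}$ of distributions of $X_i$. It is *admissible* if $r_c\in K_{i,c}$ for all $c$. The set $Pr_D[KB]$ consists of the joint distributions

$$(x_1,\dots,x_n)\;\mapsto\;\prod_{i=1}^n r_{i,\,c_i(x_1,\dots,x_{i-1})}(x_i) \tag{1}$$

with admissible tables $r_1,\dots,r_n$. For a Bayesian network, we identify this set with its only member.

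### 2.2 CONDITIONALS

A distribution $P$ *satisfies* the conditional $(X_i\,|\,c)[K_{i,c}]$ if $P(c)=0$ or $P(X_i\,|\,c)\in K_{i,c}$. It is a *model* of $KB$ if it satisfies all these conditionals. As the local sets are nonempty, $P$ satisfies all conditionals for $X_i$ iff there is an admissible table $r$ with

$$P(c,x)=P(c)\,r_c(x)\qquad\text{for all } c \text{ and } x. \tag{2}$$

The clause $P(c)=0$ is explicit in [7] for point and interval conditionals, and we read convex conditionals in the same way.

### 2.3 MAXIMUM ENTROPY MODELS

The entropy of a distribution $p$ on a finite set is $H(p)=-\sum_z p(z)\log p(z)$, with natural logarithms and $0\log 0=0$.

Let $P_0$ be the only distribution on $\Omega_0$. A *candidate at step $i$* is a distribution on $\Omega_i$ that has marginal $P_{i-1}$ on $\Omega_{i-1}$ and satisfies all conditionals for $X_i$. Let $P_i$ be the candidate of greatest entropy; the proof below shows that there is exactly one. The *sequential maximum entropy model* is $Pr^{seq}_{ME}[KB]=P_n$. In the notation of [7], the candidates are the models of $KB_i$, and $P_i=Pr_{ME}[KB_i]$.

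Each $K_{i,c}$ is compact and convex, and $H$ is continuous and strictly concave. Hence $K_{i,c}$ has a unique member $r^\star_{i,c}$ of greatest entropy. We write $(D,KB^\star)$ for the Bayesian network with the tables $r_i^\star=(r^\star_{i,c})_{c\in C_i}$.

## 3 SEQUENTIAL MAXIMUM ENTROPY

We first maximize entropy with the table held fixed, and then let the table vary.

### 3.1 FIXED TABLES

Fix $i$, a distribution $\mu$ on $\Omega_{i-1}$, and a table $r$ for $X_i$. A distribution $P$ on $\Omega_i$ *fits* $(\mu,r)$ if

$$P(\omega)=\mu(\omega)\quad\text{and}\quad P(c,x)=\mu(c)\,r_c(x)\qquad\text{for all }\omega,c,x. \tag{3}$$

One such distribution is the product

$$(\mu\otimes r)(\omega,x)=\mu(\omega)\,r_{c_i(\omega)}(x),$$

as is seen by summing over $x$, and over all $\omega$ with $c_i(\omega)=c$, respectively.

**Lemma 3.1** *If $P$ fits $(\mu,r)$, then*

$$H(P)\;\le\;H(\mu)+\sum_{c}\mu(c)H(r_c), \tag{4}$$

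*with equality iff $P=\mu\otimes r$.*

**Proof.** Let $Q=\mu\otimes r$, let $B$ be the right-hand side of (4), and let $S$ be the support of $P$. By (3), both factors of $Q$ are positive on $S$. The first depends only on $\omega$, and the second only on $(c_i(\omega),x)$. So (3) also gives

$$-\sum_S P\log Q=-\sum_\omega \mu(\omega)\log\mu(\omega)-\sum_{c,x}\mu(c)\,r_c(x)\log r_c(x)=B.$$

Since $\log t\le t-1$, with equality only at $t=1$,

$$H(P)-B=\sum_S P\log\frac QP\;\le\;\sum_S (Q-P)\;\le\;0.$$

If $H(P)=B$, then $Q=P$ on $S$, and hence everywhere, because both have total mass 1. Conversely, if $P=Q$, then every term $\log(Q/P)$ vanishes. $\square$

### 3.2 CREDAL NETWORKS

In (4), the weights $\mu(c)$ do not depend on the table, and each $r_c$ occurs in just one term. This gives the main theorem.

**Theorem 3.2 (Lukasiewicz [7, Theorem 4.5])** *For every credal network $(D,KB)$, each step has exactly one candidate of greatest entropy, and*

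$$Pr^{seq}_{ME}[KB]=Pr_D[KB^\star].$$

**Proof.** Suppose that $\mu=P_{i-1}$ has been constructed. By (2), the candidates at step $i$ are exactly the distributions $P$ that fit $(\mu,r)$ for some admissible table $r$. In particular, $\mu\otimes r_i^\star$ is a candidate. For any such $P$ and $r$, Lemma 3.1 and the choice of $r_i^\star$ give

$$H(P)\;\le\;H(\mu)+\sum_c\mu(c)H(r_c)\;\le\;H(\mu)+\sum_c\mu(c)H(r^\star_{i,c})\;=\;H(\mu\otimes r_i^\star).$$

Equality in the first inequality forces $P=\mu\otimes r$. Equality in the second forces $r_c=r^\star_{i,c}$ whenever $\mu(c)>0$, and the remaining $r_c$ do not affect $\mu\otimes r$. Thus the unique maximizer is $P_i=P_{i-1}\otimes r_i^\star$. By induction, $P_n$ is the product (1) of the tables $r_1^\star,\dots,r_n^\star$. $\square$

The proof uses nothing about $K_{i,c}$ except that it has a unique member of greatest entropy. The theorem therefore holds for arbitrary local sets with this property.

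The other sequential results of [7], namely Theorems 4.1 and 4.2 and Corollaries 4.3, 4.4, 4.6, and 4.7, now follow.

**Corollary 3.3** *Let $(D,KB)$ be a credal network.*

*(a) $Pr^{seq}_{ME}[KB]$ belongs to $Pr_D[KB]$, and it is the same for all orderings in which parents precede children.*

*(b) For a Bayesian network, $Pr^{seq}_{ME}[KB]=Pr_D[KB]$.*

*(c) For an interval Bayesian network, $Pr^{seq}_{ME}[KB]$ is the product of the local distributions that maximize entropy subject to the interval bounds.*

**Proof.** The tables $r_i^\star$ are admissible, and neither they nor their product depend on the ordering. This gives (a). Parts (b) and (c) are Theorem 3.2 for singletons and for sets given by intervals. $\square$

### 3.3 COMPARISON WITH OTHER ARGUMENTS

The results of [7] suggest a route through its Theorem 2.1, which constructs an I-map for the maximum entropy model of an arbitrary satisfiable set of conditionals. One deduces that $X_i$ is independent of its other predecessors given its parents, factorizes the maximizer, and then decomposes the objective. The proof above needs neither that structural theorem nor the separation argument.

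The shortest alternative known to us adapts the tools used in [6, 10]. It has four steps:

1. Split off $H(\mu)$ by the chain rule.
2. Discard the non-parents by the nonnegativity of conditional mutual information.
3. Optimize the table.
4. Identify the maximizer, through conditional independence or through strict concavity on the set of candidates.

Written out in full, step 2 already contains an application of Gibbs' inequality. Lemma 3.1 applies that inequality to the joint distribution directly, so that one calculation covers steps 1 and 2 and supplies the product formula for step 4. The slack in (4) is the same conditional mutual information. Our gain over this route is thus a shorter derivation with fewer notions, and we claim no new inequality. We have not seen the report [8], so we cannot compare our proof with the one given there.

The content of Lemma 3.1 cannot be avoided, because it is itself a case of the theorem. Given $\mu$ and $r$, represent $\mu$ by a Bayesian network on the complete acyclic graph over $X_1,\dots,X_{i-1}$, and attach $X_i$ with the table $r$. The theorem then says that $\mu\otimes r$ is the unique entropy maximizer among the distributions that fit $(\mu,r)$. Expanding $H(\mu\otimes r)$ turns this statement into the lemma.

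## 4 GLOBAL MAXIMUM ENTROPY

On trees, Lemma 3.1 also handles a single maximization over all models of $KB$. This section is not needed for the main theorem.

**Theorem 4.1 (Lukasiewicz [7, Theorems 3.1 and 3.3])** *Let $(D,KB)$ be a credal network in which each variable has at most one parent, and let $P$ be a model of $KB$ of greatest entropy. Then $P\in Pr_D[KB]$. In particular, $P=Pr_D[KB]$ for a Bayesian tree.*

**Proof.** Let $M_i$ be the marginal of $P$ on $\Omega_i$. By (2), there are admissible tables $r_i$ such that $M_i$ fits $(M_{i-1},r_i)$. Put $R_0=M_0$, $R_i=R_{i-1}\otimes r_i$, and $R=R_n$. Then $R\in Pr_D[KB]$. Its marginal on $\Omega_i$ is $R_i$, which fits $(R_{i-1},r_i)$, so $R$ is a model of $KB$.

Each $c\in C_i$ is $\top$ or a value of one earlier variable. Hence, by induction on $i$, we have $R(c)=P(c)$ for all $c\in C_i$, and

$$R(X_i=x)=\sum_c R(c)\,r_{i,c}(x)=\sum_c P(c)\,r_{i,c}(x)=P(X_i=x).$$

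Applying Lemma 3.1 to $M_i$ and to $R_i$ now gives

$$H(M_i)-H(M_{i-1})\;\le\;\sum_c P(c)H(r_{i,c})\;=\;H(R_i)-H(R_{i-1}).$$

These inequalities add up to $H(P)\le H(R)$. By the maximality of $P$, each of them is an equality. Thus $M_i=M_{i-1}\otimes r_i$ for every $i$, and $P=R$. $\square$

## 5 EXAMPLES

The first example shows why one cannot simply maximize entropy separately for each instantiation of all earlier variables.

**Example 5.1** Let $X_1$ and $X_2$ be binary, with no arrow between them. Let $K_{1,\top}=\{(\frac12,\frac12)\}$ and $K_{2,\top}=\{(t,1-t)\mid 0\le t\le\frac14\}$, so that $r^\star_{2,\top}=(\frac14,\frac34)$. One candidate $P$ at step 2 gives $X_2$ the conditional distributions $(\frac12,\frac12)$ and $(0,1)$ for the two values of $X_1$. The first of these lies outside $K_{2,\top}$ and has greater entropy than $r^\star_{2,\top}$; only their average is constrained. As Lemma 3.1 predicts, $P$ still loses overall: $H(P)\approx1.04$, whereas $H(P_2)\approx1.26$.

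The second example uses a local set that is not convex.

**Example 5.2** Replace $K_{2,\top}$ by $\{(0.1,0.9),(0.7,0.3)\}$. The second member has the greater entropy, so $P_2$ is the product of $(\frac12,\frac12)$ and $(0.7,0.3)$. Passing to the convex hull would instead make $P_2$ uniform.

## 6 SUMMARY AND OUTLOOK

We proved that sequential maximum entropy reduces to local entropy maximization by comparing each candidate with the product of the frozen marginal and the candidate's own table. The same comparison gave the global results for trees.

The argument relies on the distributions $r_c$ being constrained separately. If constraints link different parent instantiations, Lemma 3.1 still reduces step $i$ to maximizing $\sum_c P_{i-1}(c)H(r_c)$ over the allowed tables, but the solution may then depend on the earlier steps. It would be useful to know for which linked constraints it does not.

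## References

[1] C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inf. Theory*, 14(3):462–467, 1968.

[2] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

[3] N. C. Dalkey. Entropy and belief networks. In *Proceedings UAI-92*, 1992. arXiv:1303.5398.

[4] D. Hunter. Causality and maximum entropy updating. *Int. J. Approx. Reasoning*, 3(1), 1989.

[5] D. Janzing. Causal versions of maximum entropy and principle of insufficient reason. arXiv:2102.03906, 2021.

[6] S. Lauritzen and P. Zwiernik. Bayesian networks of density operators. arXiv:2607.27876, 2026.

[7] T. Lukasiewicz. Credal networks under maximum entropy. In *Proceedings UAI-2000*, pp. 363–370. Morgan Kaufmann, 2000. arXiv:1301.3873.

[8] T. Lukasiewicz. Credal networks under maximum entropy. Technical Report 1843-00-03, Institut für Informationssysteme, TU Wien, 2000.

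[9] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[10] O. Richardson and J. Y. Halpern. Probabilistic dependency graphs. In *Proceedings AAAI-21*, 2021. arXiv:2012.10800.

[11] M. Schramm and B. Fronhöfer. Completing incomplete Bayesian networks. In *Conditionals, Information, and Inference (WCII 2002)*, LNAI 3301. Springer, 2005.

[12] X. Sun, D. Janzing, and B. Schölkopf. Causal inference by choosing graphs with most plausible Markov kernels. In *Proceedings of the 9th International Symposium on Artificial Intelligence and Mathematics*, 2006.

[13] J. Williamson. *Bayesian Nets and Causality*. Oxford University Press, 2005.
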